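\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\xhdr}[1]{\vspace{1mm}\noindent{\bf #1}}

\title{One Audience, Only $\log T$ Arms: Minimax Regret for\\ Bandits with Evolving States in a Heterogeneous Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

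\begin{document}
\maketitle

\begin{abstract}
In \emph{Bandits with Deterministically Evolving States} (B-DES), introduced by Khosravi, Paes Leme, Podimata and Tsorvantzis, each action moves a hidden user state at some rate, and the learner competes with the best \emph{sequence} of actions. We determine the minimax regret of the multi-dimensional version, in which the platform serves an arbitrary unknown population of such users. We assume nothing about the number of user types or their rates. With $K\le\log T$ arms and $T$ rounds, the minimax regret is
\[
\Theta\left(\frac{KT}{\log T}\,\log\frac{e\log T}{K}\right)
\]
with universal constants, and with more arms it is $\Theta(T)$. Thus no-regret learning is possible if and only if $K=o(\log T)$. We also determine what randomized experiments add. If the platform may split its users into $M$ cohorts and $K\le T^{1/100}$, the same formula holds with $\lceil K/M\rceil$ in place of $K$. For $M\ge K+2$ and $K=T^{o(1)}$, the minimax regret is $(\pi/4+o(1))\,T\log\log T/\log T$.
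\end{abstract}

\section{Introduction}

What a platform shows its users today changes how they respond tomorrow. Poor ads teach people to ignore ads, and good recommendations build habits. These changes can take as long to unfold as the period over which the platform plans. The platform therefore cannot wait for the full effect of one choice before trying the next.

Hohnhold, O'Brien and Tang~\cite{hohnhold} measured such effects at Google. They exposed cohorts of users to different ads and extrapolated the response with an exponential curve. Khosravi, Paes Leme, Podimata and Tsorvantzis~\cite{source} turned this curve into a bandit model. In B-DES, arm $i$ has an in-the-vacuum (IV) reward $r_i$ and an end state $b_i$. Playing it in the hidden state $q$ earns a click with probability $r_iq$ and moves the state to $(1-\lambda)q+\lambda b_i$. They gave algorithms for several ranges of the rate $\lambda$. They closed with three directions: the critical rate $\lambda=\Theta(1/T)$, unknown rates, and richer models such as multi-dimensional states.

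A real audience raises all three at once. Users differ in taste and in how fast they adapt, some adapt on the time scale of the horizon, and the platform does not know the mix. This paper asks how many arms a platform can learn about in that situation, and at what cost.

\subsection{Our Contributions}

We let every user follow her own B-DES instance, drawn from an arbitrary unknown distribution (Section~\ref{sec:model}). The platform may divide the users at random into at most $M$ cohorts. The case $M=1$ is the protocol of~\cite{source}, with one arm per round. Let $\calR(K,M,T)$ be the minimax regret against the best sequence of arms. Put $\chi(x)=x\log(e/x)$ for $x\le1$ and $\chi(x)=1$ for $x\ge1$.

\begin{theorem}\label{thm:main}
For all sufficiently large $T$, all $M\ge1$ and all $2\le K\le T^{1/100}$,
\[
\calR(K,M,T)=\Theta\left(T\cdot\chi\left(\frac{\lceil K/M\rceil}{\log T}\right)\right),
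\]
with universal constants. For $M=1$ this holds for every $K\ge2$.
\end{theorem}

\begin{table}[t]
\small\centering
\begin{tabular}{c|c|c|c}
\toprule
& $K\le M-2$, $K=T^{o(1)}$ & $\kappa\le\log T$, $K\le T^{1/100}$ & $\kappa\ge\log T$\\
\midrule
$\calR(K,M,T)$ & $\left(\frac\pi4+o(1)\right)\frac{T\log\log T}{\log T}$ & $\Theta\left(\frac{\kappa T}{\log T}\log\frac{e\log T}{\kappa}\right)$ & $\Theta(T)$\\[1mm]
& Thm~\ref{thm:constant} & Thms~\ref{thm:upper}, \ref{thm:lower} & Thm~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Minimax regret with $K$ arms and $M$ cohorts, where $\kappa=\lceil K/M\rceil$.}
\label{table}
\end{table}

Table~\ref{table} lists the regimes. The upper bound (Section~\ref{sec:upper}) gives each arm its own epoch. An epoch of length $\ell$ predicts the arm's effect about $\ell\log T$ rounds ahead. The state is never reset. Instead, the carryover from earlier epochs is extrapolated and subtracted.

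Our main result is the matching lower bound (Section~\ref{sec:lower}). Testing arms one at a time looks wasteful, since a random schedule tests all of them together and does work when the state mixes quickly. We show that in the worst case no schedule, however adaptive, gains more than a constant factor. In particular, \emph{$\log T$ arms force linear regret on a single audience}, even if the rates and IV rewards are known. With $K$ cohorts and the same number of observations, polynomially many arms can be learned. So randomizing over users handles exponentially more arms than randomizing over time.

The lower bound cannot come from hiding the good arm in the noise, because its signal soon exceeds the noise. We hide it behind the unknown effects of the \emph{other} arms. For any schedule, a matrix Blaschke product tells us how to change those effects so that they cancel the signal. Its determinant shows that the change is small for most choices of the good arm. A change of variables in the prior then handles adaptive learners.

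Finally, Section~\ref{sec:constant} finds the leading constant when cohorts are plentiful. The factor $\pi$ measures how long the platform must wait before it can commit, and $1/4$ is the cost of each round of waiting.

All our results are statistical. We do not claim that the algorithms run in polynomial time.

\subsection{Related Work}

Our starting point is~\cite{source}, which treats a single user type. At $\lambda=\Theta(1/T)$ it obtains only approximate regret, and for unknown $\lambda$ it needs extra assumptions. For fixed $K$, Theorem~\ref{thm:upper} gives sublinear regret in both cases, although we do not claim that its rate is optimal for a single type.

Choi et al.~\cite{choi} study multi-dimensional latent linear dynamics with bilinear rewards and obtain regret $\widetilde O(T^{2/3})$. Hwang et al.~\cite{hwang} improve this to $\widetilde O(\sqrt T)$. Both assume a stability margin and truncate the memory, so their bounds are vacuous for rates of order $1/T$. Liu and Jia~\cite{liu} obtain near-optimal regret for a known memory map of finite length, with a term linear in that length. For symmetric linear systems, spectral filtering~\cite{hazan} achieves no-regret \emph{prediction} without a margin. It predicts the next output along the realized trajectory, whereas we must evaluate sequences that are never played.

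Cohort designs for measuring user learning appear in~\cite{hohnhold,munro}. Hu and Wager~\cite{hu} analyze switchback experiments, which randomize over time, under a mixing assumption. Theorem~\ref{thm:main} compares the two kinds of experiment without one.

The extrapolation of a single curve is well understood. Brown and Grabovsky~\cite{brown} show that a completely monotone function known to precision $\epsilon$ on $[0,1]$ is determined at a fixed $x>1$ to precision $\epsilon^{(2/\pi)\arcsin(1/x)+o(1)}$. This exponent is the source of our $\pi$. We prove the versions that we need, in which $x$ grows. A prediction range of order $n\log n$ is also known for unseen species~\cite{osw}. We use the polynomial approximation of monomials due to Newman and Rivlin~\cite{newman}, with the proof of Sachdeva and Vishnoi~\cite{sv}, and the matrix Blaschke factors of Potapov~\cite{potapov}. Analyzing a planted coordinate under the distribution with nothing planted is an idea from information complexity~\cite{bjks}. To our knowledge, the dependence on $K$ and $M$, the masking argument behind it, and the constant $\pi/4$ are new.

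\section{Model \& Preliminaries}\label{sec:model}

A \emph{type} is a B-DES instance $(\lambda,r,b)\in[0,1]\times[0,1]^K\times[0,1]^K$. We write $\gamma=1-\lambda$ and $0^0=1$. Under a sequence $I\in[K]^T$ of arms, the state of the type is given by $q_1=1$ and $q_{t+1}=\gamma q_t+\lambda b_{I_t}$. A \emph{population} is a probability distribution $\mu$ over types. Define
\[
m_t(I)=\E_\mu[r_{I_t}q_t],\qquad \Val(I)=\sum_{t\le T}m_t(I),\qquad \OPT=\max_I\Val(I).
\]
A population with $d$ types is a B-DES instance with a $d$-dimensional state. We place no bound on $d$.

Each user carries a label in $[0,1]$ that is independent of her type. In round $t$ the learner chooses a measurable assignment $I_t:[0,1]\to[K]$. It then observes an independent uniform label $X_t$ and a click $Y_t\sim\mathsf{Bern}(m_t(I(X_t)))$, where $I(x)=(I_t(x))_t$. Labels that receive the same sequence form a \emph{cohort}. Cohorts may be formed adaptively, but there may be at most $M$ of them. The minimax regret is
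\[
\calR(K,M,T)=\inf_{\text{learner}}\ \sup_\mu\ \left(\OPT-\E\int_0^1\Val(I(x))\,dx\right).
\]
For $M=1$ and a single type, the bracket is the DES regret of~\cite{source}.

\xhdr{The ads example.} An arm is an ad policy, and a label is the hash of a cookie. With $M=1$ every change is launched to all users. With $M>1$ the platform can run long-term A/B tests.

\xhdr{Notation.} Throughout, $L=\log T$, $\kappa=\lceil K/M\rceil$, and $T$ is large. The letters $c,C$ denote positive universal constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean, operator and total variation norms.

\subsection{Drifts and Step Responses}

Let $\bar b=\frac1K\sum_jb_j$. Define the \emph{drift}, the \emph{step response} and its increments by
\[
h_i(v)=\E_\mu\big[r_i(\bar b+(1-\bar b)\gamma^v)\big],\quad G_{ij}(v)=\E_\mu\big[r_i(b_j-\bar b)(1-\gamma^v)\big],\quad g_{ij}(u)=G_{ij}(u)-G_{ij}(u-1).
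\]
Since $q_t=\gamma^{t-1}+\sum_{t'<t}\lambda\gamma^{t-t'-1}b_{I_{t'}}$, we have
\begin{equation}\label{eq:closed}
m_t(I)=h_{I_t}(t-1)+\sum_{t'<t}g_{I_tI_{t'}}(t-t').
\end{equation}
Changing one arm changes the mean $u\ge1$ rounds later by at most $\bar g(u)=\E_\mu[\lambda\gamma^{u-1}]$, and $\sum_u\bar g(u)\le1$. So it changes $\Val$ by at most $2$.

Given a second population $\hat\mu$, the prefix $\Delta$ denotes the difference of a quantity under $\hat\mu$ and $\mu$. Let
\[
\calE(N)=\max_{i,\ T^{1/3}\le v\le N}|\Delta h_i(v)|+\sum_{u\le N}\max_{i,j}|\Delta g_{ij}(u)|.
\]
If $I$ and $I'$ agree after round $n\le T$, then only terms of~\eqref{eq:closed} whose earliest round is at most $n$ can differ. Hence
\begin{equation}\label{eq:sim}
|\Delta\Val(I)-\Delta\Val(I')|\le4T^{1/3}+2n\,\calE(T).
\end{equation}

\subsection{The Cost of Not Committing}

In both lower bounds, some users reward consistency. The next lemma, proved in Appendix~\ref{app:model}, converts this into regret.

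\begin{lemma}\label{lem:commit}
Suppose that $\Val(I)=\sum_tw_t(I_t)-\sum_{t'<t}d(t-t')\one\{I_{t'}\ne I_t\}$, where $|w_t(i)-w_t(i')|\le\beta$ for all $t,i,i'$ and $d(u)\ge4\beta/T$ for all $u<T$. Suppose that $\sum_tw_t(j)\ge\sum_tw_t(i)+\Lambda$ for all $i\neq j$. Then every sequence $I$ satisfies
\[
\OPT-\Val(I)\ge\min\big\{\Lambda,\ \beta\cdot\#\{t:I_t\ne j\}\big\}.
\]
\end{lemma}

\section{General Population Algorithm}\label{sec:upper}

This section proves the upper bound of Theorem~\ref{thm:main}. That bound is trivial for $\kappa\ge L$.

\begin{theorem}\label{thm:upper}
Let $K\le T^{1/100}$ and $\kappa\le L$. With $\ell=\lceil C_1(T/L)\log(eL/\kappa)\rceil$ for a large universal $C_1$, Algorithm~\ref{alg} has regret $O(T\chi(\kappa/L))$ on every population.
\end{theorem}

\subsection{Extrapolating Mixtures of Exponentials}

Call $f$ a \emph{mixture} if $f(v)=\int\gamma^v\,d\nu(\gamma)$ for a signed measure $\nu$ on $[0,1]$ with $\|\nu\|\le4$. Shifts $f(\cdot+v_0)$ with $v_0\ge0$ are again mixtures. As $\binom{v+k}{k}(1-\gamma)^k\gamma^v\le1$, for integers $v\ge0$ we have
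\begin{equation}\label{eq:smooth}
|f(v+1)-f(v)|\le\frac4{v+1},\qquad|f(v+2)-2f(v+1)+f(v)|\le\frac8{(v+1)^2}.
\end{equation}

\begin{lemma}\label{lem:extra}
For each $a\in(0,1)$ there is $c_a>0$ such that the following holds for large $T$ and $\ell'\ge\sqrt T$. If a mixture satisfies $|f(v)|\le T^{-a}$ at all integers $0\le v<\ell'$, then $|f(v)|\le9\exp(-c_aL\min\{1,\ell'/v\})$ at all integers $v\ge0$.
\end{lemma}

\begin{proof}
Let $D=\lfloor aL/3\rfloor$ and $w=\lfloor\ell'/(D+1)\rfloor$. We may assume $v\ge\ell'$. Write $v=Nw+v_0$ with $0\le v_0<w$. The Chebyshev polynomials satisfy $2x\mathsf T_k=\mathsf T_{k+1}+\mathsf T_{|k-1|}$. So $x^N=\E\,\mathsf T_{|S|}(x)$, where $S$ is a sum of $N$ random signs, and the coefficients of $\mathsf T_k$ have absolute sum at most $3^k$.

The polynomial $p(x)=\E[\mathsf T_{|S|}(x)\one\{|S|\le D\}]$ has degree at most $D$. By Hoeffding's inequality it is within $2e^{-D^2/(2N)}$ of $x^N$ on $[0,1]$. Substitute $x=\gamma^w$, multiply by $\gamma^{v_0}$ and integrate against $\nu$. Since $v_0+Dw<\ell'$, we get
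\[
|f(v)|\le3^DT^{-a}+8\exp\big(-D^2w/(2v)\big).
\]
Finally, $3^D\le T^{a/2}$ and $D^2w\ge aL\ell'/4$.
\end{proof}

\subsection{Estimating the Drifts and Step Responses}

Let $p^0$ be the uniform distribution on $[K]$, and let $p^j=(p^0+e_j)/2$ for $j\in[K]$. \emph{Epoch $j$} consists of $\ell$ consecutive rounds in which one cohort is shown arms drawn independently from $p^j$. A cohort runs its epochs back to back from round $1$, and epoch $0$ starts in round $1$.

For a type, let $\bar b^j=\langle p^j,b\rangle$, and let $\bar q^j$ be its state at the start of epoch $j$, averaged over the random arms. After $v$ rounds of the epoch, the expected reward of arm $i$ is
\[
F_{ij}(v)=\E_\mu\big[r_i(\bar b^j+(\bar q^j-\bar b^j)\gamma^v)\big].
\]
We use this formula for all $v\ge0$, including those beyond the end of the epoch. Both $\Delta F_{ij}$ and $\Delta G_{ij}$ are mixtures. Set $G_{i0}=0$. Substituting the definitions gives $F_{i0}=h_i$ and
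\begin{equation}\label{eq:tele}
G_{ij}(v)=\begin{cases}2\big(F_{ij}(v)-F_{i0}(v)\big)&\text{if epoch $j$ starts in round $1$,}\\ G_{ij'}(v)+2\big(F_{ij}(v)-F_{ij'}(\ell+v)\big)&\text{if it follows epoch $j'$ on its cohort.}\end{cases}
\end{equation}

Suppose that epoch $j$ runs on a cohort $\mathcal C$ of measure $|\mathcal C|$. Let $t$ be its $(v+1)$-st round and $I_t$ the arm shown to $\mathcal C$. Define
\[
W_{ij}(v)=\frac{Y_t\one\{X_t\in\mathcal C,\ I_t=i\}}{|\mathcal C|\,p^j_i},\qquad Z_{ij}(u)=\frac1{\ell-u}\sum_{t=u+1}^\ell W_{i0}(t-1)\big(K\one\{I_{t-u}=j\}-1\big),
\]
where $Z$ uses the arms of epoch $0$. Put $\Gamma=K^3L^2$. A population is \emph{consistent} with the data if its functions $F$ and $g$ satisfy
\[
\Big|\sum_{v\in J}\big(W_{ij}(v)-F_{ij}(v)\big)\Big|\le\Gamma\sqrt{|J|},\qquad|Z_{ij}(u)-g_{ij}(u)|\le\Gamma/\sqrt\ell
\]
for all $i,j$, all integer intervals $J\subseteq[0,\ell)$ and all $1\le u\le\ell/2$.

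\begin{algorithm}[t]
\caption{Extrapolate, then commit}\label{alg}
\DontPrintSemicolon
Split the labels into $\min\{M,K+1\}$ equal cohorts.\;
Assign the epochs $0,\dots,K$ to the cohorts, at most $2\kappa$ to each, and run them. Idle cohorts play arm $1$.\;
Choose a consistent population $\hat\mu$, or any population if none is consistent.\;
Let $\hat I\in[K]^T$ be optimal for $\hat\mu$. In each remaining round $t$, show $\hat I_t$ to everyone.\;
\end{algorithm}

\begin{proposition}\label{prop:est}
Let $K\le T^{1/100}$ and $T/L\le\ell\le T$. Suppose that every cohort that runs an epoch has measure at least $1/((K+1)L)$ and runs at most $2L$ epochs. With probability at least $1-1/T$, the true population is consistent. In that event, every consistent $\hat\mu$ satisfies
\[
\calE(N)\le C\exp(-cL\ell/N)\qquad\text{for all }\ell\le N\le T.
\]
\end{proposition}

\begin{proof}
The first claim is a concentration bound, proved in Appendix~\ref{app:upper}. If both populations are consistent, then
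\begin{equation}\label{eq:windows}
\Big|\sum_{v\in J}\Delta F_{ij}(v)\Big|\le2\Gamma\sqrt{|J|},\qquad|\Delta g_{ij}(u)|\le2\Gamma/\sqrt\ell.
\end{equation}
Let $\err(v)=\exp(-cL\min\{1,\ell/v\})$, which is nondecreasing in $v$.

\emph{Drifts.} For $T^{1/3}\le v<\ell$, take the interval $J$ of length $\lceil T^{1/6}\rceil$ that ends at $v$. By~\eqref{eq:smooth} and~\eqref{eq:windows},
\[
|\Delta F_{ij}(v)|\le2\Gamma T^{-1/12}+CT^{-1/6}\le T^{-1/20}.
\]
Apply Lemma~\ref{lem:extra} to the shift of $\Delta F_{ij}$ by $\lceil T^{1/3}\rceil$. This gives $|\Delta F_{ij}(v)|\le9\,\err(v)$ for all $v\ge T^{1/3}$. The case $j=0$ bounds the drift term of $\calE(N)$.

\emph{Step responses.} For $T^{1/3}\le v<\ell$, apply~\eqref{eq:tele} at most $2L$ times to get $|\Delta G_{ij}(v)|\le CL\,\err(2\ell)$. For $v<T^{1/3}$, summing~\eqref{eq:windows} gives $|\Delta G_{ij}(v)|\le2\Gamma T^{1/3}/\sqrt\ell$. Both bounds are at most $T^{-a}$ for a universal $a>0$. By Lemma~\ref{lem:extra}, after decreasing $c$, we have $|\Delta G_{ij}(v)|\le9\,\err(v)$ for all $v$.

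\emph{Increments.} For $1\le w\le u$, the average of $\Delta g_{ij}$ over $u,\dots,u+w-1$ has absolute value at most $18\,\err(2u)/w$. By~\eqref{eq:smooth} it is within $4(w-1)/u^2$ of $\Delta g_{ij}(u)$. Taking $w=\lceil u\sqrt{\err(2u)}\rceil$ gives
\[
|\Delta g_{ij}(u)|\le\frac{22\sqrt{\err(2u)}}u\le\frac{22}u\Big(T^{-c/2}+e^{-cL\ell/(4u)}\Big).
\]
Let $x=L\ell/N\in[1,L]$. Summed over $u\le N$, the first term contributes $O(LT^{-c/2})=O(e^{-cx/8})$. For the second, $u^{-1}e^{-cxN/(4u)}\le e^{-cx/8}u^{-1}e^{-cN/(8u)}\le8e^{-cx/8}/(cN)$. So it also contributes $O(e^{-cx/8})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\kappa\ell=O(T\chi(\kappa/L))$, so the claim is trivial if $2\kappa\ell>T$. Otherwise Proposition~\ref{prop:est} gives $\calE(T)\le C\kappa/L$ with probability $1-1/T$. Every cohort follows $\hat I$ in all but $2\kappa\ell$ rounds. By~\eqref{eq:sim} with $n=T$, the regret is at most $4\kappa\ell+4T^{1/3}+CT\kappa/L+1$.
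\end{proof}

\section{Lower Bound: Arms Cannot Share an Epoch}\label{sec:lower}

We now complete the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
There are universal $c,T_0$ such that $\calR(K,M,T)\ge cT\chi(\kappa/L)$ for all $K\ge2$, $M\ge1$ and $T\ge T_0$.
\end{theorem}

Fix a large universal constant $s_0$ and a small one $c_0$, and set
\[
s=s_0+\tfrac14\log\max\{1,L/\kappa\},\qquad H=\frac T{4s},\qquad n=\big\lfloor c_0\min\{T,\kappa sT/L\}\big\rfloor.
\]
For large $T$ we have $s\le L/4$, $H\ge3$ and $n\ge4L$. Also $n\ge cT\chi(\kappa/L)$, so it suffices to force regret $cn$.

\subsection{The Hard Populations}

We define memory kernels $\phi_0,\phi_1,\dots$ by their generating functions. For $\omega\in\mathbb C\setminus[1+1/H,\infty)$, let
\[
z=\sqrt{1+H(1-\omega)},\qquad\psi(\omega)=\Big(\frac{z-1}{z+2}\Big)^2,\qquad\Phi_k(\omega)=e^{-sz}\Big(\frac3{z+2}\Big)^8\psi(\omega)^k,
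\]
where $\Re z>0$, so that $|\psi|<1$. Write $\Phi_k(\omega)=\sum_{u\ge1}\phi_k(u)\omega^{u-1}$ near the origin. The factor $e^{-sz}$ suppresses high frequencies. The double zero of $\psi$ at $\omega=1$ makes the total effect
\[
V_k=\sum_{u<T}(T-u)\phi_k(u)
\]
negligible for $k\ge1$. The next lemma is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:kernels}
There are signed measures $\nu_k$ on $[1/(H+1),1]$ with $\phi_k(u)=\int\lambda(1-\lambda)^{u-1}d\nu_k(\lambda)$ and $\sum_{k\ge0}(k+1)^2\|\nu_k\|\le72$. Moreover, $V_0\ge Te^{-s}/2$ and $\sum_{k\ge1}(k+1)^2|V_k|\le72\,Te^{-3s}$.
\end{lemma}

Choose $D$ with $\sum_{k>D}\max_{|\omega|\le1}|\psi(\omega)|^k\le T^{-3}$. Let $a_0=e^{-s}$, let $a_k=(k+1)^2$ for $k\ge1$, and let $\eta=1/7200$. Let $\bar\nu$ be the probability measure proportional to $\sum_k(k+1)^2|\nu_k|$. Consider an array $\xi=(\xi_{ik})_{i\in[K],\,0\le k\le D}$ with $|\xi_{i0}|\le5$ and with $|\xi_{ik}|\le1$ for $k\ge1$. The population $\mu_\xi$ has two halves.
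\begin{itemize}
\item A \emph{loyal} user has rate $1/T$, and $r=b$ is uniform on $\{0,1\}^K$.
\item A \emph{sensitive} user has rate $\lambda\sim\bar\nu$, rewards $r_i=1$, and end states $b_i=\frac12+\eta\sum_{k\le D}a_k\xi_{ik}\frac{d\nu_k}{d\bar\nu}(\lambda)$. By Lemma~\ref{lem:kernels}, $|b_i-\frac12|\le\frac1{100}$.
\end{itemize}
Among loyal users, $\E[r_ib_j]=\frac12-\frac14\one\{i\ne j\}$. So all means lie in $[1/8,3/4]$, and
\begin{equation}\label{eq:hard}
m_t(I)=\bar m_t-\sum_{t'<t}\frac{(1-1/T)^{t-t'-1}}{8T}\one\{I_{t'}\ne I_t\}+\frac\eta2\sum_{t'<t}\sum_{k\le D}a_k\,\xi_{I_{t'}k}\,\phi_k(t-t'),
\end{equation}
where $\bar m_t$ depends on neither $I$ nor $\xi$.

Let $\delta^j$ be the array with entry $4$ at position $(j,0)$ and zeros elsewhere. Adding it to $\xi$ \emph{plants} arm $j$.

\begin{lemma}\label{lem:planted}
If all $|\xi_{ik}|\le1$, then in $\mu_{\xi+\delta^j}$ every sequence satisfies $\OPT-\Val(I)\ge c\cdot\#\{t\le n:I_t\ne j\}$.
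\end{lemma}

\begin{proof}
By~\eqref{eq:hard}, Lemma~\ref{lem:commit} applies with $w_t(i)=\bar m_t+\frac12\int(b_i-\frac12)(1-\gamma^{T-t})\,d\bar\nu$, with $d(u)\ge1/(8eT)$, and with $\beta=1/100$. The planted array has entry at least $3$ at $(j,0)$ and at most $1$ at $(i,0)$ for $i\ne j$. So
\[
\sum_t\big(w_t(j)-w_t(i)\big)\ge\frac\eta2\big(2e^{-s}V_0-144\,Te^{-3s}\big)\ge\frac\eta4Te^{-2s}.
\]
Finally, $Te^{-2s}=e^{-2s_0}T\min\{1,\sqrt{\kappa/L}\}\ge cn$.
\end{proof}

\subsection{Masking the Planted Arm}

The key lemma says that on any $M$ fixed schedules, planting an arm can be offset by a correction to $\xi$ that is small on average over the arms.

\begin{lemma}\label{lem:mask}
For every set $\mathcal I\subseteq[K]^n$ of at most $M$ sequences, there are real $K\times K$ matrices $E_0,\dots,E_D$ with the following properties.
\begin{enumerate}
\item[(i)] $\|E_0\|\le4$, $\|E_0\|_F^2\le2\cdot10^5c_0K$, and $\|E_k\|\le4e^{-s/2}/(k+1)^2$ for $k\ge1$.
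\item[(ii)] Let $E^j$ be the array with entries $E^j_{ik}=E_k(i,j)$. For all $j\in[K]$, $I\in\mathcal I$ and $t\le n$, adding $\delta^j+E^j$ to $\xi$ changes~\eqref{eq:hard} by at most $T^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the frequencies that matter.} Let $\rho=T^{-4/n}\ge1/e$, and define the nodes $\omega_a=\rho e^{2\pi\ii a/n}$ for integers $-n/2<a\le n/2$. Then
\[
|1-\omega_a|^2=(1-\rho)^2+4\rho\sin^2(\pi a/n)\ge(2L/n)^2+(2a/n)^2.
\]
So $x_a:=H|1-\omega_a|\ge H(L+|a|)/n\ge1$. At $\omega_a$ we have $|z^2-1|=x_a$. Hence $|z+1|\le3\sqrt{x_a}$ and $|z-1|\ge\sqrt{x_a}/3$, which gives
\[
\log\frac1{|\psi(\omega_a)|}=2\log\Big|1+\frac3{z-1}\Big|\le\frac{18}{\sqrt{x_a}}.
\]
Call the node \emph{low} if $L+|a|\le N_0:=400L^2n/(sT)$. Then
\begin{equation}\label{eq:budget}
\sum_{a\text{ low}}\log\frac1{|\psi(\omega_a)|}\le18\sqrt{\frac nH}\cdot4\sqrt{N_0}=\frac{2880\,Ln}T.
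\end{equation}
At every other node, $|z|^2\ge x_a>HN_0/n$, so $|z|\ge10L/s$.

\emph{Step 2: a matrix that annihilates the schedules.} For $I\in\mathcal I$, let $U_I(\omega)=\sum_{t\le n}\omega^te_{I_t}\in\mathbb C^K$. We construct an analytic $K\times K$ matrix function $B$ on the unit disc, with $\|B(\zeta)\|\le1$, such that
\begin{equation}\label{eq:kill}
U_I(\omega_a)^\top B(\psi(\omega_a))=0\qquad\text{for all $I\in\mathcal I$ and all low $a$.}
\end{equation}
Start with $B=\Id$ and treat the pairs $(I,a)$ in turn. Let $\zeta_0=\psi(\omega_a)$ and $u^\top=U_I(\omega_a)^\top B(\zeta_0)$. Choose a rank-one orthogonal projection $\Pi$ with $u^\top\Pi=u^\top$. Multiply $B$ on the right by
\[
\Id-\Pi+\frac{\zeta-\zeta_0}{1-\bar\zeta_0\zeta}\,\Pi.
\]
This enforces the new constraint and keeps the earlier ones. The factor is a contraction, and its determinant at $\zeta=0$ has modulus $|\zeta_0|$. So~\eqref{eq:budget} gives $|\det B(0)|\ge\exp(-2880\,MLn/T)$.

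Let $Q$ be the orthogonal projection onto the left singular vectors of $B(0)$ with singular values below $e^{-s/2}$. All singular values are at most $1$, so
\[
\operatorname{rank}Q\le\frac{5760\,MLn}{sT}\le5760\,c_0M\kappa.
\]
If $K>M$, this is at most $11520\,c_0K$. If $K\le M$, then $\kappa=1$ and $N_0\le400c_0L<L$. In that case no node is low, so $B=\Id$ and $Q=0$.

The singular value decomposition gives a matrix $B^+$ with $\|B^+\|\le e^{s/2}$ and $B(0)B^+=\Id-Q$. Write $B(\zeta)=\sum_kB_k\zeta^k$, where $\|B_k\|\le1$ by Cauchy's formula. Taking real parts entrywise, set
\[
E_0=-4\Re Q,\qquad E_k=\frac{4e^{-s}}{(k+1)^2}\Re(B_kB^+)\quad(k\ge1).
\]
Taking real parts increases neither the operator nor the Frobenius norm, so (i) holds.

\emph{Step 3: the remaining signal.} Fix $j$ and $I\in\mathcal I$. Let $P(\zeta)=4e^{-s}B(\zeta)B^+e_j=\sum_kP_k\zeta^k$. Then $\|P(\zeta)\|\le1$, $\|P_k\|\le1$, and $\Re P_k=a_k(\delta^j+E^j)_{\cdot k}$ for $k\le D$. Define
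\[
\hat y(\omega)=\omega\,\Phi_0(\omega)\,U_I(\omega)^\top P(\psi(\omega))=\sum_{k\ge0}\omega\,\Phi_k(\omega)\,U_I(\omega)^\top P_k=\sum_{t\ge1}y(t)\omega^t.
\]
On the closed unit disc, $\Re(z^2)\ge1$, so $\Re z\ge\max\{1,|z|/\sqrt2\}$. Therefore $|\hat y(\omega)|\le Te^{-s|z|/\sqrt2}$ there, and in particular $|y(t)|\le T$ for all $t$. At the low nodes $\hat y$ vanishes by~\eqref{eq:kill}. At the other nodes $|\hat y|\le T^{-6}$. For $1\le t\le n$, the identity
\[
\frac1n\sum_a\hat y(\omega_a)\,\omega_a^{-t}=\sum_{l\ge0}y(t+ln)\,T^{-4l}
\]
now gives $|y(t)|\le T^{-2}+2T^{-3}$. Dropping the terms $k>D$ from $\hat y$ changes each coefficient by at most $T^{-2}$, by the choice of $D$. The change in~\eqref{eq:hard} is $\eta/2$ times the real part of the resulting coefficient. This proves (ii).
\end{proof}

\subsection{Adaptive Learners}

The correction $E^j$ depends on the schedule, and an adaptive learner's schedule depends on $\xi$. We therefore use only bounds that hold for all schedules at once, and we change variables separately for each history.

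\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the prior $\varrho$ make the entries $\xi_{ik}$ independent, with density $\varrho_1(x)\propto(1-x^2)^4$ on $(-1,1)$. Put $\vartheta(x)=1/(1-|x|)$ and $\sigma=(\log\varrho_1)'$. Then $|\sigma|\le4\vartheta$ and $\E\,\vartheta(\xi_{ik})^4\le C$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
\begin{equation}\label{eq:prior}
\log\frac{\varrho_1(x+y)}{\varrho_1(x)}\ge y\,\sigma(x)-8y^2\vartheta(x)^2\qquad\text{whenever }|y|\,\vartheta(x)\le\tfrac12.
\end{equation}

Condition on the learner's random seed and on $X_1,\dots,X_n$. The history $\tau=(Y_1,\dots,Y_n)$ then determines the assignments in the first $n$ rounds. So it determines a set $\mathcal I$ of at most $M$ sequences, and with it the matrices of Lemma~\ref{lem:mask}. Let $p(\tau\mid\xi)$ be its probability under $\mu_\xi$. Define
\[
N_j=\int_0^1\#\{t\le n:I_t(x)=j\}\,dx,\qquad A_j=\sum_{i,k}\sigma(\xi_{ik})E^j_{ik},\qquad S_j=\sum_{i,k}\vartheta(\xi_{ik})^2(E^j_{ik})^2.
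\]

First run the learner with \emph{no} planted arm. That is, draw $\xi\sim\varrho$, then $\tau\sim p(\cdot\mid\xi)$, and draw $j$ uniformly and independently. Whatever $\tau$ is, the vector $A=\sum_kE_k^\top\sigma(\xi_{\cdot k})$ has norm at most $\sum_k4(k+1)^{-2}\|\sigma(\xi_{\cdot k})\|$. Hence $\E|A_j|\le\E\|A\|/\sqrt K\le C_2$ for a universal $C_2$.

Next, let $R_{ik}=\sum_jE_k(i,j)^2\le\|E_k\|^2$. We have $\sum_iR_{i0}^2\le16\|E_0\|_F^2\le Cc_0K$. Using Cauchy--Schwarz for $k=0$, for every $\tau$,
\[
\frac1K\sum_jS_j=\frac1K\sum_{i,k}\vartheta(\xi_{ik})^2R_{ik}\le C\Big(\frac{c_0}K\sum_i\vartheta(\xi_{i0})^4\Big)^{1/2}+\frac{16e^{-s}}K\sum_i\sum_{k\ge1}\frac{\vartheta(\xi_{ik})^2}{(k+1)^4}.
\]
Thus $\E S_j\le C(\sqrt{c_0}+e^{-s_0})$, where $C$ depends on neither $c_0$ nor $s_0$. We choose those two constants so that this is at most $1/40$.

At most one arm has $N_j>n/2$, and $K\ge2$. By Markov's inequality, the event
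\[
\mathcal G=\{N_j\le n/2,\ |A_j|\le10C_2,\ S_j\le1/4\}
\]
has probability at least $\frac12-\frac1{10}-\frac1{10}=\frac3{10}$. On $\mathcal G$, inequality~\eqref{eq:prior} applies to every entry, so $\varrho(\xi+E^j)\ge e^{-10C_2-2}\varrho(\xi)$. In particular, $\xi+E^j$ lies in the open cube. By Lemma~\ref{lem:mask}(ii), and because all means lie in $[1/8,3/4]$,
\[
p(\tau\mid\xi+E^j+\delta^j)\ge(1-8T^{-2})^n\,p(\tau\mid\xi)\ge\tfrac12\,p(\tau\mid\xi).
\]
For fixed $j$ and $\tau$, the map $\xi\mapsto\xi+E^j$ is a translation. Therefore
\[
\int\varrho(\xi)\,p(\tau\mid\xi+\delta^j)\,d\xi=\int\varrho(\xi+E^j)\,p(\tau\mid\xi+E^j+\delta^j)\,d\xi\ge c\int\one_{\mathcal G}\,\varrho(\xi)\,p(\tau\mid\xi)\,d\xi.
\]
Sum over the histories with $N_j\le n/2$ and average over $j$. We find that in the random \emph{planted} population $\mu_{\xi+\delta^j}$, the event $N_j\le n/2$ has probability at least $c$. By Lemma~\ref{lem:planted}, the expected regret is at least $cn$.
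\end{proof}

\section{\emph{Many} Cohorts: $M\ge K+2$}\label{sec:constant}

When every arm can have its own test cohort, we can identify the leading constant.

\begin{theorem}\label{thm:constant}
If $2\le K=T^{o(1)}$ and $M\ge K+2$, then $\calR(K,M,T)=\left(\dfrac\pi4+o(1)\right)\dfrac{T\log\log T}{\log T}$.
\end{theorem}

Put $n_*=\pi T\log L/L$ and fix $\epsilon\in(0,1/10)$. We let $T\to\infty$ first and $\epsilon\to0$ afterwards.

\subsection{Hedging While Waiting}

\begin{lemma}\label{lem:hedge}
For every population and every $n\le T$, there is a distribution $\mathcal D$ on $[K]^n$ such that $\E_{x\sim\mathcal D}\Val(x,y)\ge\Val(x',y)-n/4$ for all prefixes $x'\in[K]^n$ and all suffixes $y\in[K]^{T-n}$.
\end{lemma}

\begin{proof}
Up to a function of $x$ alone and a function of $y$ alone, $\Val(x,y)$ equals $\E_\mu[\alpha(x)\beta(y)]$, where
\[
\alpha(x)=\sum_{t\le n}\gamma^{n-t}b_{x_t}\in[0,n],\qquad\beta(y)=\sum_{t>n}\lambda\gamma^{t-n-1}r_{y_t}\in[0,1].
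\]
By the minimax theorem, it suffices to respond to a known distribution of $(x',y)$. As in Thompson sampling, let $x$ be an independent copy of $x'$. The expected loss is then $\E_\mu\operatorname{Cov}(\alpha(x'),\beta(y))\le\frac n2\cdot\frac12$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:constant}]
Let $n_0=\lceil T\sqrt{\log L}/L\rceil$ and $n=\lceil(1+2\epsilon)n_*\rceil$. Form $K+1$ test cohorts, each of measure $1/((K+1)L)$, and run one epoch of length $n$ on each. They cost at most $T/L=o(n)$ in total. Choose $\hat\mu_0$ consistent with the first $n_0$ rounds, taking $\ell=n_0$. Choose $\hat\mu_1$ consistent with the first $n$ rounds, taking $\ell=n$. Write $\calE_0$ and $\calE_1$ for their errors. The failure events of Proposition~\ref{prop:est} cost $O(1)$, and we ignore them.

The remaining users form one cohort, which plays arm $1$ up to round $n_0$. It then draws $x\sim\mathcal D$ from Lemma~\ref{lem:hedge} applied to $\hat\mu_0$, and follows $x$ up to round $n$. Finally it plays the suffix $y$ that maximizes the value of $(x,y)$ under $\hat\mu_1$.

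Let $(x^*,y^*)$ be optimal for $\mu$. Compare it with $(x,y^*)$, and compare that with $(x,y)$. By~\eqref{eq:sim}, the expected regret of this cohort is at most
\[
2n_0+n/4+8T^{1/3}+\E\big[2n\,\calE_0(T)+2T\calE_1(T)\big].
\]
Proposition~\ref{prop:est} gives $\calE_0(T)=o(1)$. It also gives $\calE_1(c_1T)=O(1/L)$ for a small universal $c_1$. It remains to show that $\calE_1(T)\le\calE_1(c_1T)+o(1/L)$.

Let $f=\Delta F_{ij}$ for $\hat\mu_1$. The formula $f(z)=\int\gamma^zd\nu$ extends it analytically to $\Re z>0$, with $|f|\le4$. So $|f'(v)|\le4/v$ and $|f''(v)|\le8/v^2$ for $v>0$. By the first case of~\eqref{eq:tele}, it suffices to prove
\begin{equation}\label{eq:sharp}
|f(v)|+T|f'(v)|=o(1/L)\qquad\text{uniformly for real }v\in[c_1T/2,T].
\end{equation}
Let $w=\lceil T/L^2\rceil$, $n'=n-2w$ and $\bar f(z)=\frac1w\sum_{a=w}^{2w-1}f(z+a)$. Replacing $f$ by $\bar f$ changes the left side of~\eqref{eq:sharp} by $O(w/T)=o(1/L)$. By~\eqref{eq:windows}, $|\bar f|\le2\Gamma/\sqrt w$ at the integers in $[0,n']$. As $|\bar f'|\le4/w$ on this interval, $|\bar f|\le T^{-1/2+o(1)}$ on all of it.

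In the right half-plane with the slit $(0,n']$ removed, the harmonic measure of the slit is $\frac2\pi\Re\arcsin(n'/z)$. Indeed, this bounded harmonic function equals $1$ on the slit and $0$ on the imaginary axis. The maximum principle for $\log|\bar f|$ gives
\[
|\bar f(z)|\le4\exp\Big(-(1-o(1))\frac L\pi\Re\arcsin\frac{n'}z\Big).
\]
On the disc $|z-v|\le\epsilon v$ we have $n'/z=o(1)$ and $\Re(1/z)\ge1/((1+\epsilon)T)$. So $|\bar f|\le L^{-(1+2\epsilon)/(1+\epsilon)+o(1)}=o(1/L)$ on that disc. Cauchy's estimate now proves~\eqref{eq:sharp}.
\end{proof}

\subsection{Waiting Is Necessary}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:constant}]
We may take $K=2$, since further arms can be copies of arm $2$. Let $n=\lfloor(1-2\epsilon)n_*\rfloor$ and $\alpha=1-(\log L)^{-2}$. Define $f(0)=0$ and
\[
f(z)=\frac1{\sqrt T}\cdot\frac{Tz}{(T+z)^2}\cdot\cosh\Big(\frac L\pi\arccos\big((n/z)^\alpha\big)\Big).
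\]
The function $\cosh(\frac L\pi\arccos y)$ is analytic for $\Re y>0$, because $\arccos$ only changes sign across $[1,\infty)$. Its modulus is at most $\sqrt T$ there, and at most $1$ for real $y\ge1$. Therefore $|f|\le T^{-1/2}$ on $[0,n]$ and $0\le f\le1$ on $[n,T]$. For $v\in[(1-\epsilon)T,T]$ we have $(n/v)^\alpha=(1+o(1))n/v$, so
\begin{equation}\label{eq:late}
f(v)\ge c\exp\Big(-\frac L\pi\arcsin\big((n/v)^\alpha\big)\Big)\ge L^{-1+\epsilon}.
\end{equation}

On the sector $|\arg z|\le\pi/2+(1-\alpha)$, $f$ is analytic and $|f(z)|\le CT|z|/(T+|z|)^2$. Apply Cauchy's formula along its two boundary rays. There $\Re z<0$, so
\[
\frac1{v-z}=\int_0^1\gamma^v\gamma^{-z-1}d\gamma,\qquad\int_0^1|\gamma^{-z-1}|\,d\gamma=\frac1{|\Re z|}\le\frac{C(\log L)^2}{|z|}.
\]
Taking real parts, $f(v)=\int\gamma^vd\nu$ for all $v\ge0$, where $\|\nu\|\le A:=C(\log L)^2$. Choose a probability measure $\bar\nu\ge|\nu|/A$.

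For $j\in\{1,2\}$, the population $\mu_j$ has two parts.
\begin{itemize}
\item A fraction $1-\epsilon$ has rate $\lambda_0=\log(1/\epsilon)/T$, and $r=b$ is uniform on $\{(1,0),(0,1)\}$.
\item The rest have $\gamma\sim\bar\nu$ and $b=0$. Their rewards are $r_j=\frac12+\frac1{2A}\frac{d\nu}{d\bar\nu}$ and $r_{3-j}=\frac12$.
\end{itemize}
Then $\Val$ has the form of Lemma~\ref{lem:commit}, with
\[
d(u)=\frac{1-\epsilon}2\lambda_0(1-\lambda_0)^{u-1},\qquad w_t(j)-w_t(3-j)=\frac{\epsilon f(t-1)}{2A}=o(1).
\]
So the lemma applies with some $\beta>0$ that depends only on $\epsilon$. By~\eqref{eq:late} we may take $\Lambda=n$.

Let $N'_j$ count the rounds $t\le n$ with $I_t\ne j$. If $I$ avoids $j$ in more than $n/\beta$ rounds overall, its regret is at least $n$. Otherwise, compare $I$ with the constant sequence $j$. Each round $t'\le n$ with $I_{t'}\ne j$ costs
\[
\sum_{t>t':\,I_t=j}d(t-t')\ge\frac{1-\epsilon}2\Big(1-(1-\lambda_0)^{T-n}-\frac{\lambda_0n}\beta\Big)\ge\frac12-\epsilon.
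\]
The terms $w_t$ favor $I$ by at most $\sqrt T$ in total. In both cases the regret is at least $(\frac12-\epsilon)N'_j-\sqrt T$.

In the first $n$ rounds, for every sequence, the means under $\mu_1$ and $\mu_2$ lie in $[1/4,3/4]$ and differ by at most $T^{-1/2}$. So the two laws of the history have Kullback--Leibler divergence $O(n/T)=o(1)$. Since $N'_1+N'_2=n$, Pinsker's inequality gives a $j$ for which $N'_j$, averaged over labels, has expectation at least $(\frac12-o(1))n$ under $\mu_j$. The regret is therefore at least $(\frac14-O(\epsilon))n_*$.
\end{proof}

\section{Discussion}

We determined how much a platform can learn about long-term effects when its users adapt at arbitrary rates. For $K\le T^{1/100}$, sublinear regret is possible exactly when each cohort has $o(\log T)$ arms to test.

Three questions remain. The first is the leading constant for a single audience. For fixed $K$, Theorem~\ref{thm:constant} bounds it below by $\pi/4$, but a single audience must also separate the drift from the effect of the arms. The second is computation: Algorithm~\ref{alg} needs a plan of only logarithmic accuracy, and we have not determined the cost of finding one. The third concerns the largest number of arms that unlimited cohorts can handle. We did not optimize the exponent $1/100$.

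\appendix

\section{Appendix for Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:commit}]
Let $i$ be a most frequent arm of $I$, and let $N=\#\{t:I_t\ne i\}$. Every round disagrees with at least $N$ other rounds, so at least $TN/2$ pairs of rounds disagree. Thus $\Val(I)\le\sum_tw_t(i)+\beta N-2\beta N$. Since $\OPT\ge\sum_tw_t(j)$, the regret is at least $\Lambda$ if $i\ne j$, and at least $\beta N$ if $i=j$.
\end{proof}

\section{Appendix for Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of the first claim of Proposition~\ref{prop:est}]
The arm of a round is independent of the state, so $\E W_{ij}(v)=F_{ij}(v)$. Each summand of $Z_{ij}(u)$ has mean
\[
\E[m_t\mid I_t=i,\ I_{t-u}=j]-\E[m_t\mid I_t=i].
\]
This equals $g_{ij}(u)$, by~\eqref{eq:closed} and because $\sum_{j\in[K]}g_{ij}(u)=0$.

Given all the arms, the summands of either statistic are independent and have absolute value at most $4K^3L$. By Hoeffding's inequality, the statistic is within half its tolerance of its conditional mean, except with probability $2e^{-cL^2}$.

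The conditional means are functions of the independent arms. For $\sum_{v\in J}W_{ij}(v)$, let $J'$ be the corresponding set of rounds. Changing the arm of round $t'$ changes the conditional mean by at most
\[
d_{t'}=2K\Big(\one\{t'\in J'\}+\sum_{t\in J',\,t>t'}\bar g(t-t')\Big).
\]
We have $d_{t'}\le4K$ and $\sum_{t'}d_{t'}\le4K|J|$, so $\sum_{t'}d_{t'}^2\le16K^2|J|$. For $Z_{ij}(u)$, changing one arm alters the conditional means of two summands by at most $2K^2$ each, and those of the others by at most $K^2$ in total. So each of the $\ell$ arms has influence at most $10K^2/\ell$.

By McDiarmid's inequality, each conditional mean is within half the tolerance of its expectation, except with probability $2e^{-cL^2}$. A union bound over the $O(K^2T^2)$ statistics finishes the proof.
\end{proof}

\section{Appendix for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:kernels}]
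The function $\Phi_k$ is analytic off the cut $[1+1/H,\infty)$. It has continuous, conjugate boundary values on the two sides of the cut, and it is $O(|\omega|^{-4})$ at infinity. Deforming Cauchy's coefficient integral onto the cut gives
\[
\phi_k(u)=\frac1\pi\int_{1+1/H}^\infty\Im\Phi_k(y+\ii0)\,y^{-u}\,dy.
\]
Put $\lambda=1-1/y\ge1/(H+1)$, so that $\lambda(1-\lambda)^{u-1}=(y-1)y^{-u}$. The required $\nu_k$ is the image of the measure $\Im\Phi_k(y+\ii0)\,dy/(\pi(y-1))$ under this map.

On the cut, $z=\pm\ii x$ with $1+x^2=H(y-1)$. There $|e^{-sz}|=1$, $|\psi|=(1+x^2)/(4+x^2)$, and $dy/(y-1)=2x\,dx/(1+x^2)$. Since $\sum_k(k+1)^2|\psi|^k\le2(1-|\psi|)^{-3}$,
\[
\sum_k(k+1)^2\|\nu_k\|\le\frac1\pi\int_0^\infty\frac{3^8}{(4+x^2)^4}\cdot\frac{2(4+x^2)^3}{27}\cdot\frac{2x\,dx}{1+x^2}=\frac{162\log4}\pi<72.
\]

Next, $\int d\nu_k=\sum_u\phi_k(u)=\Phi_k(1)$ and $\int\lambda^{-1}d\nu_k=\sum_uu\,\phi_k(u)=\Phi_k(1)+\Phi_k'(1)$. Hence
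\[
V_k=\int\Big(T-\frac{1-\gamma^T}\lambda\Big)d\nu_k=(T-1)\Phi_k(1)-\Phi_k'(1)+\int\frac{\gamma^T}\lambda\,d\nu_k.
\]
Because $H+1\le T/(3s)$, we have $\gamma^T/\lambda\le Te^{-3s}$ on the support of $\nu_k$. For $k\ge1$, $\Phi_k(1)=\Phi_k'(1)=0$, so $|V_k|\le Te^{-3s}\|\nu_k\|$. For $k=0$, $\Phi_0(1)=e^{-s}$ and $\Phi_0'(1)=e^{-s}(s+\frac83)H/2\le Te^{-s}/4$. So $V_0\ge e^{-s}(3T/4-1)-72\,Te^{-3s}\ge Te^{-s}/2$ when $s_0$ is large.
\end{proof}

\end{document}
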